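\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\assert}[1]{\mathbb{I}\{#1\}}

\title{On the complexity of optimizing the prediction cost\\ of probabilistic label trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A probabilistic label tree (PLT) over $m$ labels has a training cost and a prediction cost, both determined by the structure of the tree. \citet{BF19} approximated the minimum training cost within $O(\log m)$ and bounded the prediction cost of a tree by its training cost. They left open how well the prediction cost itself can be minimized.

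We show that their approximation guarantees do not extend to prediction. The minimum prediction cost is NP-hard to approximate within $m^{1-\varepsilon}$, so the ratio of 1-vs-All is essentially the best possible. With at most $k$ labels per example and a constant slack in the threshold, we achieve ratio $O(k)$ and prove that $k^{1-\varepsilon}$ is NP-hard. Without slack, every constant ratio is NP-hard even in the multi-class case. We also determine the trade-off between the two costs up to constant factors. For $k\le m^{0.99}$, keeping the training cost within a factor $\alpha$ of its optimum inflates the prediction cost by $\Theta(k\log m/\alpha)$ in the worst case, until $\alpha$ reaches $\Theta(\min\{k,\log m\})$, where the loss drops to a constant.
\end{abstract}

\section{Introduction}

A probabilistic label tree (PLT) places $m$ labels in the leaves of a tree and estimates, for each node, the probability that a relevant label lies beneath it~\citep{J16}. At prediction time, the search descends only through nodes whose estimate reaches a threshold $\tau$. The model extends hierarchical softmax~\citep{MB05} and underlies extreme classifiers such as \textsc{Parabel}~\citep{P18} and \textsc{extremeText}~\citep{W18}. \citet{BF19} studied how the tree affects the running time. They proved that minimizing the training cost is NP-hard, but that it admits an $O(\log m)$ approximation, and an additive error of $3$ per example in the multi-class case. For prediction they gave two upper bounds. With exact node classifiers and at most $k$ labels per example, a balanced tree has cost $O((k/\tau)\log m)$, and the prediction cost of any tree is at most $1/\tau$ times its training cost. One might therefore hope that the prediction cost is also easy to approximate, or that a tree optimized for training is a good choice for prediction.

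We show that both hopes fail, and we measure by how much. After defining the setting and the costs (Sections~\ref{sec:ml} and~\ref{sec:costs}), we prove that it is NP-hard to tell whether the optimal prediction cost is at most $m^{\varepsilon}$ or at least $m^{1-\varepsilon}$ (Section~\ref{sec:hard}). This holds for every fixed threshold and tolerates large estimation errors. For $k$ labels per example we obtain a gap of $k^{1-\varepsilon}$, and we nearly match it with an $O(k)$ approximation against the optimum for a slightly lower threshold (Section~\ref{sec:sparse}). This slack is necessary, since without it even the multi-class case has no constant approximation (Section~\ref{sec:mc}). Finally, we give a tight trade-off between the two costs, which needs no complexity assumption (Section~\ref{sec:both}). In particular, all trees with near-optimal training cost may have prediction cost $\Omega(m)$, while another tree has prediction cost at most $8$.

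The closest earlier work is that of \citet{BF19}. Their Proposition~10 and Remark~3 compare the two costs of one tree, whereas we compare the trees that minimize them. \citet{JK20} revisit the upper bounds and also treat top-$k$ search. \citet{Ba21} interpolate between frequency-based and similarity-based trees to trade expected depth for precision. We are not aware of an earlier hardness result for the prediction cost. Our reductions use graph products, a standard way to amplify gaps~\citep{BS92}, and we analyze them with a weighted version of Pajor's proof of the Sauer--Shelah lemma~\citep{Pa85}. The sparse case starts from the coloring game of \citet{FHKS02}, and the multi-class reduction is in the spirit of minimum entropy coloring~\citep{CFJ08}. Our rebalancing lemma combines heavy paths~\citep{ST83} with alphabetic codes~\citep{GM59}.

\section{Multi-label classification}
\label{sec:ml}

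Examples $(\bx,\by)$ are drawn from a finitely supported distribution $\prob$. Here $\bx$ is a feature vector, and we view $\by$ as the set of its relevant labels, a possibly empty subset of $[m]$ with $m\ge2$. The distribution is \emph{$k$-sparse} if $|\by|\le k$ always holds, and \emph{multi-class} if $|\by|=1$ always holds. For $S\subseteq[m]$ let
\[
\eta_S(\bx)=\prob(\by\cap S\ne\emptyset\mid\bx)\,,\qquad \eta_j(\bx)=\eta_{\{j\}}(\bx)\,.
\]
In computational statements, $\prob$ is the uniform distribution on an input list of examples, in which feature vectors may repeat. The algorithm thus knows $\prob$ exactly. We write $\log$ for the binary logarithm.

\section{Training and prediction costs of PLTs}
\label{sec:costs}

A label tree $T$ is a rooted tree whose leaves are the labels. A node $v$ has $\deg_v$ children, and $L(v)$ is the set of labels in its subtree. Following \citet{BF19}, the expected \emph{training cost} and the expected \emph{prediction cost} with threshold $\tau\in(0,1]$ are
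\begin{align*}
C(T)&=1+\sum_v\deg_v\cdot\,\prob\big(\by\cap L(v)\ne\emptyset\big)\,,\\
C_\tau(T)&=1+\sum_v\deg_v\cdot\,\prob\big(\eta_{L(v)}(\bx)\ge\tau\big)\,.
\end{align*}
The latter counts the calls to node classifiers when these are exact (see Remark~\ref{rem:errors} for inexact ones). An internal node is \emph{expanded} for $\bx$ if $\eta_{L(v)}(\bx)\ge\tau$. We denote the minima over all trees by $\OPT$ and $\OPT_\tau$. The cost $C_\tau(T)$ is non-increasing in $\tau$, and Markov's inequality gives
\begin{equation}
\label{eq:markov}
C_\tau(T)\le C(T)/\tau\,,
\end{equation}
as in Theorem~7 of \citet{BF19}.

Both costs have the form $1+\cost_f(T)$, where $\cost_f(T)=\sum_v\deg_v f(L(v))$ and $f$ is a non-negative monotone set function. Such a cost does not increase when we contract a node of degree one or restrict the tree to a subset of the labels. We will need two lower bounds that hold for all trees.

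\begin{proposition}
\label{prop:count}
For every tree $T$ and every real $1<b\le m$,
\[
\sum_{v:\,|L(v)|\ge b}\deg_v\ge\frac mb
\qquad\text{and}\qquad
\sum_v\deg_v\min\Big\{1,\frac{|L(v)|}{b}\Big\}\ge\frac mb\ln b\,.
\]
\end{proposition}
\begin{proof}
The maximal nodes with fewer than $b$ labels partition $[m]$, so there are at least $m/b$ of them. Each is a child of a node with at least $b$ labels. This gives the first inequality. The second follows from the first, because $\min\{1,|L(v)|/b\}\ge\frac1b\int_1^b\assert{|L(v)|\ge u}\,du$.
\end{proof}

The next bound is a variant of the entropy bound in Lemma~2 of \citet{BF19}. Let $D(v)$ be the sum of the degrees of the proper ancestors of $v$. For non-negative weights $w_1,\dots,w_m$ with sum $W$, let $\Phi(w)=\sum_{j:\,w_j>0}w_j(1+\log(W/w_j))$.

\begin{proposition}
\label{prop:entropy}
Let $Y$ be a random set of at most $K$ labels, $w_j=\prob(j\in Y)$, and $f(S)=\prob(Y\cap S\ne\emptyset)$. Then every tree $T$ has $\cost_f(T)\ge\max\{W,\Phi(w)/K\}$.
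\end{proposition}
\begin{proof}
The edge above leaf $j$ contributes at least $w_j$, so $\cost_f(T)\ge W$. Since $f(S)\ge\frac1K\sum_{j\in S}w_j$, we also have $\cost_f(T)\ge\frac1K\sum_jw_jD(j)$. Let $\nu_j$ be the probability that a uniformly random descent from the root ends in $j$. Every integer $d\ge1$ satisfies $d\ge1+\log d$, so $D(j)\ge1+\log(1/\nu_j)$. Gibbs' inequality $\sum_jw_j\log(1/\nu_j)\ge\sum_jw_j\log(W/w_j)$ finishes the proof.
\end{proof}

With weights $w$ we associate the probability vector $\pi^w_j=\frac12(w_j/W+1/m)$, taken to be uniform if $W=0$. It satisfies
\begin{equation}
\label{eq:pi}
\log(1/\pi^w_j)\le1+\log m\,,\qquad \log(1/\pi^w_j)\le1+\log(W/w_j)\quad\text{if }w_j>0\,.
\end{equation}

\section{Optimizing the prediction complexity \texorpdfstring{($\min_T C_\tau(T)$)}{}}

\subsection{Hardness of prediction cost minimization}
\label{sec:hard}

The 1-vs-All tree, in which all labels are children of the root, has prediction cost at most $m+1$, and so it is an $(m+1)$-approximation. We show that this ratio is nearly optimal.

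\begin{theorem}
\label{thm:dense}
For all constants $\varepsilon,\tau_0\in(0,1)$, it is NP-hard to distinguish instances with $\OPT_{\tau_0}\le m^{\varepsilon}$ from instances with $\OPT_1\ge m^{1-\varepsilon}$. Consequently, for every fixed $\tau\in(0,1]$ and $\varepsilon>0$, it is NP-hard to approximate $\OPT_\tau$ within $m^{1-\varepsilon}$.
\end{theorem}

We describe the reduction for hypergraphs, so that it also covers the sparse case. A hypergraph $H=(V,E)$ has a non-empty list $E$ of edges, each a $t$-tuple $e=(e(1),\dots,e(t))$ of not necessarily distinct vertices. A set of vertices is \emph{independent} if it contains no edge. We write $\mu$ for the uniform measure on $V$ and on its powers.

\begin{definition}[Dense hypergraph]
For $\delta,c\in(0,1]$ with $\delta|V|\ge1$, the hypergraph $H$ is $(\delta,c)$-dense if every $U\subseteq V$ with $\mu(U)\ge\delta$ contains at least a $c$ fraction of the edges.
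\end{definition}

Fix integers $1\le s\le r$. The label set is $V^r$. For $J\subseteq[r]$, a tuple of edges $e_J=(e_i)_{i\in J}$, and $a\in[t]^J$, define the \emph{fiber}
\[
F(e_J,a)=\{u\in V^r: u_i=e_i(a_i)\text{ for all }i\in J\}\,.
\]
In the \emph{full instance}, $\bx$ consists of a uniformly random $I\subseteq[r]$ of size $s$ and independent uniform edges $e_I$. The label set is $\by=F(e_I,a)$ for a uniformly random $a\in[t]^I$. In the \emph{$k$-sampled instance}, $\bx$ also contains, independently for each $a$, a list of $k$ independent uniform elements of $F(e_I,a)$. Then $\by$ is the set of elements in the list of a uniformly random $a$, so this instance is $k$-sparse. For constant $r,t,k$, both distributions can be written out as lists of examples in polynomial time.

A \emph{box} is a product of $r$ independent sets of $H$.

\begin{lemma}
\label{lem:yes}
If $(1-1/t)^s<\tau_0$ and $Q$ boxes cover $V^r$, then both instances have $\OPT_{\tau_0}\le1+Q$.
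\end{lemma}
\begin{proof}
A box $S=U_1\times\dots\times U_r$ meets $F(e_I,a)$ only if $e_i(a_i)\in U_i$ for all $i\in I$. Hence $\eta_S(\bx)\le(1-1/t)^s<\tau_0$. Assign each label to one box containing it, and give the root one child for each resulting group. No node other than the root is ever expanded.
\end{proof}

For the converse we show that every large set of labels is often certain to contain a relevant one. Say that $S\subseteq V^r$ \emph{shatters} $e_J$ if it meets $F(e_J,a)$ for all $a\in[t]^J$. Let $p_J(S)$ be the probability of this event for independent uniform edges. In particular, $p_\emptyset(S)=\assert{S\ne\emptyset}$.

\begin{lemma}
\label{lem:shatter}
Let $H$ be $(\delta,c)$-dense and $\lambda=1/(\delta c)$. If $\mu(S)\ge3(r\lambda)^s\delta^r$, then $p_I(S)\ge(r\lambda)^{-s}$ for some $I\subseteq[r]$ of size $s$.
\end{lemma}
\begin{proof}
By considering the cases $\mu(U)<\delta$ and $\mu(U)\ge\delta$, we see that every $U\subseteq V$ satisfies
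\begin{equation}
\label{eq:one}
\assert{U\ne\emptyset}+\lambda\,\prob_e(e\subseteq U)\ge\mu(U)/\delta\,.
\end{equation}
We first prove by induction on $r$ that every $S\subseteq V^r$ satisfies
\begin{equation}
\label{eq:pajor}
\sum_{J\subseteq[r]}\lambda^{|J|}p_J(S)\ge\mu(S)/\delta^r\,.
\end{equation}
For $r=0$ both sides equal $\assert{S\ne\emptyset}$. For $r\ge1$, let $S_z\subseteq V^{r-1}$ be the section of $S$ with last coordinate $z$. Given $J\subseteq[r-1]$ and $e_J$, let $U$ be the set of those $z$ for which $S_z$ shatters $e_J$. If $U\ne\emptyset$, then $S$ shatters $e_J$. If $e_r\subseteq U$, then $S$ shatters $e_{J\cup\{r\}}$. By~\eqref{eq:one},
\[
p_J(S)+\lambda\,p_{J\cup\{r\}}(S)\ge\E_{e_J}[\mu(U)]/\delta=\E_z[p_J(S_z)]/\delta\,.
\]
We multiply by $\lambda^{|J|}$, sum over $J\subseteq[r-1]$, and apply the induction hypothesis to each $S_z$. This gives~\eqref{eq:pajor}.

Now suppose that $p_I(S)<(r\lambda)^{-s}$ for all $I$ of size $s$. A set $J$ contains $\lfloor|J|/s\rfloor$ disjoint subsets $I$ of size $s$. Shattering $e_J$ implies shattering each of these $e_I$, and the latter events are independent. Therefore $p_J(S)\le(r\lambda)^{s-|J|}$, and~\eqref{eq:pajor} yields
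\[
\mu(S)/\delta^r\le\sum_{j\ge0}\frac{r^j}{j!}\,\lambda^j(r\lambda)^{s-j}<3(r\lambda)^s\,,
\]
a contradiction.
\end{proof}

\begin{lemma}
\label{lem:no}
Let $H$ be $(\delta,c)$-dense and $A=(r^2/(\delta c))^s$. Then the full instance, and the $k$-sampled instance for any $k\ge\delta^{-r}$, satisfy
\[
\OPT_1\ge\frac{\delta^{-r}}{6\cdot2^{t^s}A^2}\,.
\]
\end{lemma}
\begin{proof}
Let $\rho=3A\delta^r$. We may assume $2\rho\le1$, since otherwise the claimed bound is below $1$. Also $2\rho m>1$, because $\delta|V|\ge1$. By Proposition~\ref{prop:count} with $b=2\rho m$, it suffices to show that
\begin{equation}
\label{eq:certain}
\prob(\eta_S(\bx)=1)\ge2^{-t^s}/A\qquad\text{whenever }\mu(S)\ge2\rho\,.
\end{equation}

Consider all subcubes of $V^r$ obtained by fixing $s$ coordinates. As long as some subcube contains a positive fraction, smaller than $\rho/r^s$, of its points in the current set, delete these points from the set. Each subcube is emptied at most once, and the subcubes form at most $r^s$ partitions of $V^r$. So we delete measure at most $\rho$, and are left with $S'\subseteq S$ of measure at least $\rho$.

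There are at most $r^s$ choices of $I$. By Lemma~\ref{lem:shatter}, the set $S'$ shatters $e_I$ with probability at least $1/A$ over the choice of $I$ and $e_I$. In the full instance this event implies $\eta_S(\bx)=1$. In the sampled instance it implies that $S'$ occupies at least a $\rho/r^s\ge\delta^r\ge1/k$ fraction of each fiber $F(e_I,a)$. Each of the $t^s$ lists then meets $S'$ with probability at least $1/2$, independently of the others. This proves~\eqref{eq:certain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
We use the theorem of \citet{FK98}, as derandomized by \citet{Z07}: for every $\theta>0$, it is NP-hard to distinguish $N$-vertex graphs of chromatic number at most $N^\theta$ from those in which all independent sets have fewer than $N^\theta$ vertices.

Let $H$ be such a graph, so that $t=2$. Take $\theta=\varepsilon/2$, an integer $s$ with $2^{-s}<\tau_0$, and $r=\lceil7s/\theta\rceil$. Build the full instance, which has $m=N^r$ labels. In the first case the products of color classes are at most $m^\theta$ boxes covering $V^r$, and Lemma~\ref{lem:yes} gives $\OPT_{\tau_0}\le1+m^\theta$. In the second case $H$ is $(N^{\theta-1},N^{-2})$-dense, so $A=O(N^{3s})$, and Lemma~\ref{lem:no} gives $\OPT_1=\Omega(m^{1-\theta}N^{-6s})$. Since $m^\theta\ge N^{7s}$, both claimed bounds hold for large $N$.
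\end{proof}

\begin{remark}
\label{rem:errors}
The gap does not rely on exact classifiers. If $\tau=1/2$ and every $\eta_{L(v)}(\bx)$ is estimated with error at most $0.49$, then the expected cost of the search lies between $C_1(T)$ and $C_{0.01}(T)$.
\end{remark}

\begin{remark}
The gap also applies to top-$1$ prediction by best-first search. Take $\tau_0\le1/2$, so that all labels in the proof above have probability at most $2^{-s}<1/2$. Add one label that has probability $1/2$ for every $\bx$. To return it, the search expands all internal nodes of probability $1$ and no node of probability below $1/2$.
\end{remark}

\subsection{Sparse multi-label case}
\label{sec:sparse}

Examples usually carry few labels, so we next ask for the best ratio as a function of $k$. The lower bound needs hypergraphs that are dense with constant parameters. We construct them in Appendix~\ref{app:base}.

\begin{lemma}
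\label{lem:base}
For every integer $g\ge1$ there are constants $R\ge2g$, $t$, and $c>0$ such that the following cases are NP-hard to distinguish for a hypergraph $H=(V,E)$ whose edges are $t$-tuples:
\begin{itemize}
\item $V$ has a partition into sets $Z_1,\dots,Z_R$ such that every $V\setminus Z_j$ is independent;
\item $H$ is $(1-g/R,\,c)$-dense.
\end{itemize}
\end{lemma}

\begin{theorem}
\label{thm:sparse}
For all constants $\varepsilon,\tau_0\in(0,1)$ and every sufficiently large constant $k$, it is NP-hard to distinguish $k$-sparse instances with $\OPT_{\tau_0}\le k^\varepsilon$ from those with $\OPT_1\ge k^{1-\varepsilon}$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:base} with $g=\lceil4/\varepsilon\rceil$. Let $\delta=1-g/R\ge1/2$, and fix $s$ with $(1-1/t)^s<\tau_0$. None of these parameters depends on $k$. Let $r=\Theta(\log k)$ be the largest integer with $\delta^{-r}\le k$, and build the $k$-sampled instance.

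In the first case, $V^r$ splits into $R^r$ cells $Z_{j_1}\times\dots\times Z_{j_r}$. A box $\prod_i(V\setminus Z_{j'_i})$ with independent uniform indices $j'_i$ contains a given cell with probability at least
\[
(1-1/R)^r\ge\exp(-2r/R)\ge\delta^{2r/g}\ge k^{-\varepsilon/2}\,.
\]
By a union bound, some family of $O(k^{\varepsilon/2}\log k)$ boxes covers all cells, and Lemma~\ref{lem:yes} applies. In the second case, $\delta^{-r}\ge k/2$ and $A=O(\log^{2s}k)$, so Lemma~\ref{lem:no} gives $\OPT_1=\Omega(k/\log^{4s}k)$. Both claimed bounds follow for large $k$.
\end{proof}

Theorem~\ref{thm:sparse} rules out ratio $k^{1-\varepsilon}$ even if the output is compared with the optimum for a lower threshold. For this comparison we give a nearly matching algorithm, whose ratio does not depend on $m$.

\begin{theorem}
\label{thm:alg}
Let $0<\gamma\le1/2$. Given a $k$-sparse instance, one can find, in time polynomial in the input size and $1/\tau$, a tree $T$ with
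\[
C_\tau(T)=O\Big(\frac k\tau\Big(\OPT_{(1-\gamma)\tau}+\log\frac1\gamma\Big)\Big)\,.
\]
\end{theorem}
\begin{proof}
Let $\tau'=(1-\gamma)\tau$ and $K=2k/\tau$. Call a label $j$ \emph{heavy} for $\bx$ if $\eta_j(\bx)\ge\tau'$, and let $w_j$ be the probability of this event. Since $\sum_j\eta_j(\bx)\le k$, at most $K$ labels are heavy for any $\bx$. At threshold $\tau'$ all proper ancestors of a heavy label are expanded, so Proposition~\ref{prop:entropy} gives $\Phi(w)\le K\cdot\OPT_{\tau'}$.

Take a binary prefix code with lengths $\ell_j=\lceil\log(1/\pi^w_j)\rceil$, and let $h=\lceil\log K\rceil$. Give label $j$ a string that starts with $h$ random bits and continues with the bits of its codeword, each followed by a fresh random bit. These strings are prefix-free. Let $T$ be their trie. Its degrees are at most $2$, so it suffices to count the expanded nodes.

There are fewer than $2^h\le2K$ nodes of depth less than $h$. A label $j$ has $2\ell_j$ proper ancestors of depth at least $h$. By~\eqref{eq:pi}, the expected number of such nodes above heavy labels is at most $\sum_j2w_j\ell_j\le4\Phi(w)$.

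It remains to count the expanded nodes $v$ of depth $h+i$, for $i\ge0$, that contain no heavy label. Each has $\sigma=\sum_{j\in L(v)}\eta_j(\bx)\ge\tau$, so there are at most $K$ of them at any one depth. Each also satisfies
\[
\sum_{j\ne j'\in L(v)}\eta_j(\bx)\eta_{j'}(\bx)\ge\sigma(\sigma-\tau')\ge\gamma\tau^2\,,
\]
where the sum is over ordered pairs. Two labels share a node of depth $h+i$ with probability at most $2^{-h-\lfloor i/2\rfloor}$. Hence the expected number of these nodes at depth $h+i$ is at most
\[
\frac{k^2}{\gamma\tau^2}\,2^{-h-\lfloor i/2\rfloor}\le\frac K\gamma\,2^{-\lfloor i/2\rfloor}\,.
\]
Summing $K\min\{1,2^{-\lfloor i/2\rfloor}/\gamma\}$ over $i$ gives $O(K\log(1/\gamma))$. This proves the bound in expectation.

Each label uses $O(\log(mK))$ random bits, and we only needed the bit strings of different labels to be pairwise independent. We can therefore try all points of a sample space of polynomial size and return the best tree.
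\end{proof}

\subsection{Multi-class case}
\label{sec:mc}

In the multi-class case, a ternary Huffman tree minimizes the expected training cost up to an additive $3$ \citep[Theorem~4]{BF19}. For prediction, Theorem~\ref{thm:alg} gives a constant ratio when $\tau$ and $\gamma$ are constant. We now show that the slack $\gamma$ cannot be removed.

\begin{theorem}
\label{thm:mc}
For multi-class instances, no polynomial-time algorithm finds a tree $T$ with $C_{1/2}(T)$ within a constant factor of $\OPT_{1/2}$, unless $\mathrm{P}=\mathrm{NP}$. For every $\varepsilon\in(0,1/4)$, none achieves the factor $(\log m)^{1/4-\varepsilon}$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{(\log n)^{O(1)}})$.
\end{theorem}
\begin{proof}
Let $G$ be a graph with $N$ vertices and chromatic number $\chi$. The labels are the vertices and one dummy label. For each vertex $a$ we create a feature vector $\bx_a$ with $2N$ examples: $N-1$ labeled $a$, one labeled $b$ for each neighbor $b$ of $a$, and the rest labeled with the dummy. A set $S$ of vertices has $\eta_S(\bx_a)\ge1/2$ exactly when it contains both $a$ and a neighbor of $a$.

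Consider the tree whose root has two children, the dummy and a balanced binary tree over the color classes of an optimal coloring. For $\bx_a$, only proper ancestors of the class of $a$ can be expanded. Thus $\OPT_{1/2}\le5+2\log\chi$.

Conversely, let $T$ be any tree and $B=C_{1/2}(T)$. Let $v(a)$ be the highest node that contains $a$ but no neighbor of $a$. Vertices with the same $v(a)$ form an independent set. All proper ancestors of $v(a)$ are expanded for $\bx_a$, so at least half of the vertices have $D(v(a))\le2B$. For any $b\ge0$, a tree has at most $2^b$ nodes with $D(v)\le b$. Indeed, only the root counts if it is a leaf or has degree $d>b$, and otherwise induction bounds the number by $1+d\,2^{b-d}\le2^b$. So from $T$ we can read off an independent set of size at least $N/2^{2B+1}$.

A $\rho$-approximation therefore finds an independent set of size at least $N/(2\chi)^{11\rho}$. By removing such sets repeatedly, we color $G$ with at most
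\[
\min\big\{N,\ (2\chi)^{11\rho}(1+\ln N)\big\}\le2\chi\,(1+\ln N)\,N^{1-1/(11\rho)}
\]
colors, where we bounded the minimum by a weighted geometric mean. For every $\theta>0$, approximating $\chi$ within $N^{1-\theta}$ is NP-hard~\citep{Z07}, which excludes constant $\rho$. Approximating $\chi$ within $N/2^{(\log N)^{3/4+\theta}}$ in polynomial time implies $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{(\log n)^{O(1)}})$~\citep{KP06}. Taking $\theta=\varepsilon/2$ gives the second claim.
\end{proof}

\section{Optimizing training and prediction together}
\label{sec:both}

A single tree has to serve for both training and prediction. We now ask how good it can be for both, with no limit on the time spent to find it. In this section $\tau\in(0,1]$ is fixed, and hidden constants depend only on $\tau$. We have not optimized the constants. Let $1\le k\le m$ and $\Lambda=\log(2m/k)$.

\begin{definition}[Trade-off function]
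For $\alpha\ge1$, let $\beta_{k,m}(\alpha)$ be the least $\beta$ such that every $k$-sparse distribution on $m$ labels has a tree $T$ with $C(T)\le\alpha\cdot\OPT$ and $C_\tau(T)\le\beta\cdot\OPT_\tau$.
\end{definition}

\begin{theorem}
\label{thm:trade}
There is a constant $c_0>0$ such that
\begin{align*}
\beta_{k,m}(\alpha)&=\Theta(k\Lambda/\alpha)&&\text{for }1\le\alpha\le c_0\min\{k,\Lambda\}\,,\\
\beta_{k,m}(\alpha)&\le6&&\text{for }\alpha\ge22\min\{k,\log m\}\,.
\end{align*}
\end{theorem}

For large $k\le m^{0.99}$, only a constant factor in $\alpha$ separates the two ranges. Across this window $\beta_{k,m}$ falls from $\Theta(\max\{k,\log m\})$ to a constant. The upper bounds rest on a rebalancing step that preserves all monotone costs at once.

\begin{lemma}
\label{lem:balance}
For every tree $T$ and every positive probability vector $\pi$ on its labels, there is a binary tree $T'$ in which each label $j$ has depth at most $4\log(1/\pi_j)+3$, and $\cost_f(T')\le6\,\cost_f(T)$ for all non-negative monotone $f$.
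\end{lemma}
\begin{proof}
Replacing each node of degree $d$ by $d-1$ binary nodes at most doubles the cost, as in the proof of Lemma~1 of \citet{BF19}. So we assume that $T$ is binary and prove the factor $3$.

Starting from the root, move to the child of larger $\pi$-weight until reaching a leaf. Call this path $v_1,\dots,v_\ell$. For $i<\ell$ let $B_i$ be the subtree of the other child of $v_i$, so that $\pi(B_i)\le1/2$, and let $B_\ell=v_\ell$. \citet{GM59} showed that for positive $u_1,\dots,u_\ell$ with sum at most $1$, there is a full binary tree with leaves $1,\dots,\ell$ in this order and with depths $d_i\le\lceil\log(1/u_i)\rceil+1$. We take $u_i=(\pi(B_i)+2^{-i})/2$, so that
\[
d_i\le\log(1/\pi(B_i))+3\qquad\text{and}\qquad d_i\le i+2\,.
\]
We replace the path by this tree, and rebuild each $B_i$ recursively with normalized weights. For $i<\ell$ we have $d_i\le4\log(1/\pi(B_i))$, so the depth bound for labels in $B_i$ follows by induction. For $v_\ell$ it is immediate.

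Every $f$ is a non-negative combination of monotone functions with values in $\{0,1\}$, so we may assume that $f$ is such a function. Let $v_1,\dots,v_a$ be the internal nodes of the path on which $f=1$. A new internal node covers an interval $B_i,\dots,B_{i'}$ with $i<i'$, and its labels lie in $L(v_i)$. So it can have $f=1$ only if $i\le a$, which is impossible for $a=0$. For $a\ge1$, at most $a-1$ of the intervals lie inside $[1,a]$, and at most $d_a\le a+2$ contain $a$. Hence at most $2a+1\le3a$ new nodes have $f=1$. Summing over all paths of the recursion finishes the proof.
\end{proof}

For the lower bound we arrange the labels in a grid. Training is cheap only if the rows are kept together, and prediction is cheap only if they are split early.

\begin{lemma}
\label{lem:grid}
Let $m,k,q$ be powers of two with $2\le q\le\min\{k,\Lambda\}$. There is a $k$-sparse distribution with $\OPT\le11k\Lambda/q$ and $\OPT_\tau\le7$ for which every tree $T$ satisfies
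\begin{equation}
\label{eq:grid}
C(T)+q\cdot C_\tau(T)\ge\tau k\Lambda/450\,.
\end{equation}
\end{lemma}
\begin{proof}
The grid has $q$ columns and $M=m/q$ rows. Note that $M\ge k$, since $q\le\Lambda\le m/k$. The feature vector $\bx$ records a type, together with the rows and columns chosen below.
\begin{itemize}
\item Each type $t\in\{1,2,4,\dots,q/2\}$ has probability $1/q$. We choose a uniform set $X$ of $k/t$ rows and, independently, a uniform pair of disjoint sets $I_1,I_2$ of $t$ columns each. Then $\by$ equals each of $X\times I_1$ and $X\times I_2$ with probability $\tau/2$, and is empty otherwise.
\item Type $0$ has the remaining probability, which is at least $1/2$. We choose a uniform set $X$ of $k/q$ rows. Then $\by$ is the union of these rows with probability $\tau/2$, and is empty otherwise.
\end{itemize}
Thus $\eta_S(\bx)\ge\tau$ exactly when the type is not $0$ and $S$ meets both $X\times I_1$ and $X\times I_2$.

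\emph{A tree for training.} The root has $k$ children, each the root of a complete binary tree over $M/k$ rows. Each row is a node with $q$ leaves. An example that touches $b$ rows costs at most $1+k+b(2\Lambda+q)\le2k+3b\Lambda$. The expectation of $b$ is at most $k/q+\sum_{t\ge1}k/(tq)\le3k/q$. So $\OPT\le2k+9k\Lambda/q\le11k\Lambda/q$.

\emph{A tree for prediction.} Take a complete binary tree over the columns, where each column is a node with $M$ leaves. A column is never expanded. A node of depth $i$ with $p=q2^{-i}$ columns meets both $I_1$ and $I_2$ with probability at most $\frac{p(p-1)}{q(q-1)}t^2\le t^24^{-i}$. So type $t$ expands at most $\sum_i\min\{2^i,t^22^{-i}\}\le3t$ nodes in expectation, and $\OPT_\tau\le1+\sum_t6t/q\le7$.

\emph{The lower bound.} Let $f(S)=\prob(\by\cap S\ne\emptyset)+q\cdot\prob(\eta_S(\bx)\ge\tau)$. We claim that
\begin{equation}
\label{eq:f}
f(S)\ge\frac{\tau}{150}\min\Big\{1,\frac{k|S|}{m}\Big\}\,.
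\end{equation}
Given this, Proposition~\ref{prop:count} with $b=m/k$ yields~\eqref{eq:grid}, because $\ln(m/k)\ge\Lambda/3$ for $\Lambda\ge2$. By monotonicity it suffices to prove~\eqref{eq:f} for $|S|\le m/k$. We will use that a uniform set of $b$ rows contains one of $n$ given rows with probability at least $1-\exp(-nb/M)$, which is at least $nb/(3M)$ when $nb/M\le2$.

Let $N_0$ be the number of rows that contain exactly one label of $S$. Type $0$ gives
\begin{equation}
\label{eq:single}
\prob(\by\cap S\ne\emptyset)\ge\frac12\cdot\frac\tau2\cdot\frac{kN_0}{3m}\,.
\end{equation}
Assign each row with $p\ge2$ labels of $S$ to the type $t$ for which $q/(2t)<p\le q/t$. Suppose that type $t$ receives $n_t$ rows, holding $N_t$ labels of $S$ in total. Then $kN_t/m\le n_t(k/t)/M\le2kN_t/m\le2$. So, given type $t$, the set $X$ contains one of these rows with probability at least $kN_t/(3m)$.

Fix such a row in $X$, and consider the $p$ columns in which it meets $S$. View $I_1$ and $I_2$ as two blocks of positions in a random ordering of all columns, and place our $p$ columns one at a time. While a block is untouched, the next column falls into it with probability at least $t/q$. Since $\lfloor p/2\rfloor t/q\ge1/6$, the first $\lfloor p/2\rfloor$ columns hit $I_1$ with probability at least $1-\exp(-1/6)$. Given their positions, $I_2$ is either already hit or is hit by the next $\lfloor p/2\rfloor$ columns with at least the same probability. Both blocks are therefore hit with probability more than $1/50$, and
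\begin{equation}
\label{eq:multi}
\prob(\eta_S(\bx)\ge\tau)\ge\sum_{t\ge1}\frac1q\cdot\frac{kN_t}{150\,m}\,.
\end{equation}
As $|S|=N_0+\sum_{t\ge1}N_t$, inequalities~\eqref{eq:single} and~\eqref{eq:multi} imply~\eqref{eq:f}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trade}]
Let $c_0=10^{-5}\tau$. We begin with the lower bound. Round $k$ and $m$ down to powers of two $k'$ and $m'$, and let $\Lambda'=\log(2m'/k')\ge\Lambda-1$. Let $q$ be the least power of two with $q\ge2\cdot10^4\alpha/\tau$. Then $q\le0.4\min\{k,\Lambda\}\le\min\{k',\Lambda'\}$, so Lemma~\ref{lem:grid} applies to $m',k',q$. Add $m-m'$ labels that never occur. This preserves~\eqref{eq:grid}, and raises each optimum by at most $1$, since the new labels can go under one extra child of the root. If $C(T)\le\alpha\cdot\OPT$, then
\[
C(T)\le12\alpha k'\Lambda'/q\le\tau k'\Lambda'/900\,.
\]
By~\eqref{eq:grid}, $C_\tau(T)\ge\tau k'\Lambda'/(900q)=\Omega(k\Lambda/\alpha)$, while $\OPT_\tau\le8$.

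For the upper bounds, take any $k$-sparse distribution and a tree $T^*$ with $C_\tau(T^*)=\OPT_\tau$. First let $\alpha\le\Lambda$. Split the labels into $k$ blocks of size at most $2m/k$. Restrict $T^*$ to each block, apply Lemma~\ref{lem:balance} with uniform weights, and join the $k$ results under a new root. Each of them has depth at most $7\Lambda$. So the resulting tree $T$ satisfies
\[
C(T)\le1+k+14k\Lambda\le16k\Lambda\,,\qquad
C_\tau(T)\le1+k+6k(\OPT_\tau-1)\le6k\cdot\OPT_\tau\,.
\]
If $16k\Lambda\le\alpha\cdot\OPT$, we use $T$, whose prediction ratio is at most $6k\le6k\Lambda/\alpha$. Otherwise we use a tree that is optimal for training. By~\eqref{eq:markov}, its prediction cost is at most $\OPT/\tau\le16k\Lambda/(\alpha\tau)$, and $\OPT_\tau\ge1$.

For the second range, let $w_j=\prob(j\in\by)$, and apply Lemma~\ref{lem:balance} to $T^*$ and $\pi^w$. The result $T'$ has $C_\tau(T')\le6\cdot\OPT_\tau$. By~\eqref{eq:pi},
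\[
C(T')\le1+2\sum_jw_j\big(4\log(1/\pi_j^w)+3\big)\le1+\min\{14\,\Phi(w),\ 22\,W\log m\}\,.
\]
By Proposition~\ref{prop:entropy}, this is at most $22\min\{k,\log m\}\cdot\OPT$.
\end{proof}

Taking $k=\lfloor m2^{-\alpha/c_0}\rfloor$ in the lower bound above gives the following statement for unrestricted distributions.

\begin{corollary}
For $1\le\alpha\le\frac{c_0}{2}\log m$, there is a distribution with $\OPT_\tau\le8$ for which every tree with $C(T)\le\alpha\cdot\OPT$ has $C_\tau(T)\ge m/2^{O(\alpha)}$.
\end{corollary}

\begin{remark}
The training ratio $O(\log m)$ of \citet{BF19} is always compatible with a prediction cost of at most $6\cdot\OPT_\tau$. Any method that improves this ratio to $o(\log m)$, however long it runs, must on some inputs lose a factor $m^{1-o(1)}$ in prediction.
\end{remark}

\section{Conclusions and future work}

We showed that the prediction cost of PLTs is much harder to optimize than their training cost. Unless $\mathrm{P}=\mathrm{NP}$, the exponent of the trivial ratio $O(m)$ cannot be lowered, and the same holds for our ratio $O(k)$ for $k$-sparse data with slack in the threshold. We also found the worst-case trade-off between the two costs, which shows that the training cost is not a safe proxy for the prediction cost.

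Two gaps remain. For multi-class data without slack, we place the best ratio between $(\log m)^{1/4-\varepsilon}$ and the $O(\log m)$ of a balanced tree. For sparse data with slack, we do not know whether a ratio $o(k)$ is possible. It would also be useful to identify conditions on real data under which one tree is near-optimal for both costs.

\begin{thebibliography}{99}

\bibitem[Baharav et~al.(2021)]{Ba21}
T.~Z. Baharav, D.~L. Jiang, K.~Kolluri, S.~Sanghavi, and I.~S. Dhillon.
Enabling efficiency-precision trade-offs for label trees in extreme classification. arXiv:2106.00730, 2021.

\bibitem[Berman and Schnitger(1992)]{BS92}
P.~Berman and G.~Schnitger.
On the complexity of approximating the independent set problem. \emph{Information and Computation}, 96(1), 1992.

\bibitem[Busa-Fekete et~al.(2019)]{BF19}
R.~Busa-Fekete, K.~Dembczy\'nski, A.~Golovnev, K.~Jasinska, M.~Kuznetsov, M.~Sviridenko, and C.~Xu.
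On the computational complexity of the probabilistic label tree algorithms. arXiv:1906.00294, 2019.

\bibitem[Cardinal et~al.(2008)]{CFJ08}
J.~Cardinal, S.~Fiorini, and G.~Joret.
Minimum entropy coloring. \emph{Journal of Combinatorial Optimization}, 16(4), 2008.

\bibitem[Feige and Kilian(1998)]{FK98}
U.~Feige and J.~Kilian.
Zero knowledge and the chromatic number. \emph{Journal of Computer and System Sciences}, 57(2), 1998.

\bibitem[Feige et~al.(2002)]{FHKS02}
U.~Feige, M.~M. Halld\'orsson, G.~Kortsarz, and A.~Srinivasan.
Approximating the domatic number. \emph{SIAM Journal on Computing}, 32(1), 2002.

\bibitem[Gilbert and Moore(1959)]{GM59}
E.~N. Gilbert and E.~F. Moore.
Variable-length binary encodings. \emph{Bell System Technical Journal}, 38(4), 1959.

\bibitem[Jasinska et~al.(2016)]{J16}
K.~Jasinska, K.~Dembczy\'nski, R.~Busa-Fekete, K.~Pfannschmidt, T.~Klerx, and E.~H\"ullermeier.
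Extreme F-measure maximization using sparse probability estimates. In \emph{ICML}, 2016.

\bibitem[Jasinska-Kobus et~al.(2020)]{JK20}
K.~Jasinska-Kobus, M.~Wydmuch, K.~Dembczy\'nski, M.~Kuznetsov, and R.~Busa-Fekete.
Probabilistic label trees for extreme multi-label classification. arXiv:2009.11218, 2020.

\bibitem[Khot and Ponnuswami(2006)]{KP06}
S.~Khot and A.~K. Ponnuswami.
Better inapproximability results for MaxClique, chromatic number and Min-3Lin-Deletion. In \emph{ICALP}, 2006.

\bibitem[Morin and Bengio(2005)]{MB05}
F.~Morin and Y.~Bengio.
Hierarchical probabilistic neural network language model. In \emph{AISTATS}, 2005.

\bibitem[Pajor(1985)]{Pa85}
A.~Pajor.
\emph{Sous-espaces $\ell_1^n$ des espaces de Banach}. Hermann, 1985.

\bibitem[Prabhu et~al.(2018)]{P18}
Y.~Prabhu, A.~Kag, S.~Harsola, R.~Agrawal, and M.~Varma.
Parabel: Partitioned label trees for extreme classification with application to dynamic search advertising. In \emph{WWW}, 2018.

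\bibitem[Raz(1998)]{R98}
R.~Raz.
A parallel repetition theorem. \emph{SIAM Journal on Computing}, 27(3), 1998.

\bibitem[Sleator and Tarjan(1983)]{ST83}
D.~D. Sleator and R.~E. Tarjan.
A data structure for dynamic trees. \emph{Journal of Computer and System Sciences}, 26(3), 1983.

\bibitem[Wydmuch et~al.(2018)]{W18}
M.~Wydmuch, K.~Jasinska, M.~Kuznetsov, R.~Busa-Fekete, and K.~Dembczy\'nski.
A no-regret generalization of hierarchical softmax to extreme multi-label classification. In \emph{NeurIPS}, 2018.

\bibitem[Zuckerman(2007)]{Z07}
D.~Zuckerman.
Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. \emph{Theory of Computing}, 3, 2007.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:base}}
\label{app:base}

\paragraph{Preparations.}
\citet{FHKS02} showed that, for some constant $\kappa>0$, it is NP-hard to distinguish $3$-colorable $5$-regular graphs from $5$-regular graphs in which every $3$-coloring leaves at least a $\kappa$ fraction of the edges monochromatic.

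Given such a graph $G$, consider the following two-prover game. The verifier picks a uniform $\ell$-tuple $w$ of edges and forms a tuple $u$ by taking a random endpoint of each. We say that $w$ is \emph{incident} to $u$. The first prover receives $w$ and properly $3$-colors each of its $\ell$ edges separately, which gives $R=6^\ell$ possible answers. The second prover receives $u$ and colors each of its coordinates. The provers win if they agree on all coordinates of $u$.

For graphs of the second kind, the game with $\ell=1$ has value at most $1-\kappa/2$. By the parallel repetition theorem~\citep{R98}, the value for general $\ell$ is at most $2^{-\kappa'\ell}$, with a constant $\kappa'>0$. We fix $\ell$ so that this is less than $1/(256g^2)$ and $R\ge2g$.

\paragraph{Reduction.}
The vertices of $H$ are the pairs $(w,b)$, where $b$ is one of the $R$ answers to $w$. A \emph{triple} $(u,w,w')$ consists of a tuple $u$ and two tuples of edges incident to it. For each triple there are $t=12^\ell$ \emph{consistent pairs} $((w,b),(w',b'))$, in which $b$ and $b'$ give the same colors to $u$. For each of the $2^t$ ways to select one member from every consistent pair, we add the selected $t$-tuple as an edge of $H$. Let $c=2^{-t-1}$. Since $\ell$ is constant, the construction takes polynomial time.

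\paragraph{Correctness.}
Suppose that $G$ has a proper $3$-coloring. Permuting the three colors separately in each of the $\ell$ coordinates gives $R$ strategies that always win. For every $w$, each answer is used by exactly one of them, a symmetry also exploited by \citet{FHKS02}. Let $Z_j$ be the set of vertices $(w,b)$ such that strategy $j$ answers $b$ to $w$. These sets partition $V$. Every triple has a consistent pair with both members in $Z_j$, so every edge meets $Z_j$. Hence $V\setminus Z_j$ is independent.

Now suppose that $G$ is of the second kind, and let $\mu(U)\ge1-g/R$. The lists $B_w=\{b:(w,b)\notin U\}$ have average size at most $g$. Call a triple \emph{blocked} if one of its consistent pairs has both members outside $U$. Assume that at least half of the triples are blocked. As $G$ is regular, both $(u,w)$ and $(u,w')$ in a uniform triple are distributed as the questions of the verifier. By Markov's inequality, with probability at least $1/2-2/8=1/4$ the triple is blocked and $|B_w|,|B_{w'}|\le8g$.

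Let the first prover answer with a random element of $B_w$. Let the second prover pick a random $w'$ incident to $u$ and color $u$ according to a random element of $B_{w'}$. They answer arbitrarily when a list is empty. They win with probability at least $\frac14(8g)^{-2}=1/(256g^2)$, which contradicts the choice of $\ell$.

So more than half of the triples are not blocked. For each of them we can select a member in $U$ from every consistent pair, and thus at least one of its $2^t$ edges lies in $U$. Therefore $U$ contains at least a $c$ fraction of the edges, and $H$ is $(1-g/R,c)$-dense. \qed

\end{document}
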